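\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sb}{\bar S}
\newcommand{\vSb}{\bar{\mathbf{S}}}

\title{State Estimation over the Dirty Paper Arbitrarily Varying Channel with a State-Aware Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider the Gaussian dirty paper channel with shared randomness and a jamming adversary who knows the state. This knowledge is known not to reduce the capacity. We ask what it is worth when the receiver must also estimate the state, and show that it strictly increases the least mean squared error at every rate. We determine this error at capacity for all parameter values. We determine it at all rates when the state is sufficiently strong, when the state is sufficiently weak, and when the adversary is sufficiently strong. For a sufficiently strong state, the adversary's knowledge lowers the reciprocal of the error by exactly the reciprocal of the state variance, so that the receiver loses precisely the benefit of its prior. The converse relates the behaviour of one code under different attacks through an entropy power inequality for dependent vectors. An intermediate range of parameters remains open.
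\end{abstract}

\section{Introduction}\label{sec:intro}
In this paper, we study how well a receiver can estimate the dirt on a dirty paper when an adversary also knows that dirt. Costa~\cite{costa}, building on Gelfand and Pinsker~\cite{gp}, showed that an additive Gaussian state known to the encoder does not reduce the capacity of a Gaussian channel. Budkuley, Dey and Prabhakaran~\cite{bdp,bdp2} added a power-limited jammer who knows the state non-causally. They found the randomized coding capacity of this arbitrarily varying channel (AVC), and showed that white noise independent of the state is an optimal attack.

This leaves open whether the adversary's knowledge is harmless to a receiver who is interested in the state itself. Such an adversary has two uses for its power. It can send noise, which is the best attack on the message, or it can cancel a part of the state, which hides the state but leaves less noise on the channel. One code must withstand both attacks and every combination of them. We ask for the least distortion that can be guaranteed at a given rate.

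Without an adversary, this trade-off was determined by Sutivong, Chiang, Cover and Kim~\cite{sutivong}. Noisy state observations were considered in~\cite{bandemer}. Jamming games in which a source is estimated, with no accompanying message, were studied in~\cite{basar,basar-wu,akyol}. Dirty paper coding against a jammer who does not know the state was analysed in~\cite{sarwate}. The work closest to our question is that of Chen and Boche~\cite{chen-boche} on joint message and state communication over finite-alphabet AVCs. Their codes are deterministic and their jammer does not know the state. They obtain achievable rates, which are tight in some cases of lossless reconstruction.

We give a dirty paper scheme and prove that it is optimal in the parameter ranges listed in Theorem~\ref{thm:main}. The main difficulty is the converse. The argument of~\cite{sutivong} can be applied to each Gaussian attack separately, but for a strong state the resulting bound is loose at every positive rate. We therefore bound what a code reveals under one attack in terms of its estimation errors under another. The inequality that does this, Lemma~\ref{lem:epi}, extends Costa's concavity of entropy power~\cite{costa-epi}. Its proof follows the approach of Payar\'o and Palomar~\cite{payaro}, with a rank argument that doubles their exponent in the directions we need.

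The paper is organized as follows. Section~\ref{sec:model} describes the problem and Section~\ref{sec:main} states the main result, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:discussion} compares the result with the case of a state-oblivious adversary and examines its hypotheses. Section~\ref{sec:conclusion} concludes.

\section{System Model and Problem Description}\label{sec:model}
The channel is that of~\cite{bdp}. Over $n$ uses, the receiver observes
\[
\vec Y=\vec X+\vec S+\vec J+\vec Z,
\]
where $\vec S\sim\mathcal N(0,\sigma_S^2I)$ and $\vec Z\sim\mathcal N(0,\sigma^2I)$. The encoder and the receiver share unlimited randomness $\Omega$, and $\vec S$, $\vec Z$ and $\Omega$ are independent. To send a message $m$, the encoder transmits $\vec X=\vec X(m,\vec S,\Omega)$ with $\|\vec X\|^2\le nP$. The adversary knows $m$ and $\vec S$, but not $\Omega$ or $\vec Z$. It chooses $\vec J$ by a strategy $p_{\vec J|m,\vec S}$ with $\|\vec J\|^2\le n\Lambda$. We assume that $P,\Lambda,\sigma^2,\sigma_S^2>0$.

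From $(\vec Y,\Omega)$ the receiver forms a message estimate $\hat M$ and a state estimate $\hat{\vec S}$. The \emph{maximal probability of error} and the \emph{maximal distortion} are
\[
P_e^n=\max_m\sup_{p_{\vec J|m,\vec S}}\mathbb P(\hat M\ne m),\qquad
D^n=\max_m\sup_{p_{\vec J|m,\vec S}}\frac1n\E\|\vec S-\hat{\vec S}\|^2 .
\]
A pair $(R,D)$ is \emph{achievable} if there is a sequence of codes of rates $R_n$ with $\liminf R_n\ge R$, $P_e^n\to0$ and $\limsup D^n\le D$. Logarithms are to base 2 unless stated otherwise. Let
\[
N=\Lambda+\sigma^2,\qquad B=P+N,\qquad C=\frac12\log\frac BN .
\]
By~\cite{bdp}, $C$ is the capacity. For $0\le R\le C$, let $D(R)$ be the least $D$ such that $(R,D)$ is achievable. The minimum exists by a diagonal argument.

\section{The Main Result}\label{sec:main}
For $0\le R\le C$, put
\[
x_R=N2^{2R},\qquad p_R=\sqrt{B-x_R},\qquad g_R=\sigma_S+p_R .
\]
Here $p_R^2$ is the power that remains once the message has been given the least power that supports rate $R$. Let
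\begin{equation}\label{eq:phi}
\phi(w)=\min_{b^2\le\Lambda}\frac{(w-b)^2}{N-b^2}.
\end{equation}
For $w>0$, the minimum is attained at $b=\min\{w,\sqrt\Lambda,N/w\}$. Given a triple $(p,P_0,c)$ with $P_0>0$, $p^2+P_0\le P$ and $0<c\le1$, write
\[
g=\sigma_S+p,\qquad P_U=P_0+c^2g^2,\qquad \Delta=(1-c)^2P_0+c^2N .
\]
We call the triple \emph{admissible} for $R$ if $2^{2R}\Delta\le P_0$, and define $D^*(R)$ by
\begin{equation}\label{eq:Dstar}
\frac{\sigma_S^2}{D^*(R)}=\sup_{\text{admissible }(p,P_0,c)}\left[2^{-2R}\frac{P_U}{\Delta}+\phi\big((1-c)g\big)\right].
\end{equation}

\begin{theorem}\label{thm:main}
For all parameters and all $R\in[0,C]$, we have $D(R)\le D^*(R)$. Equality holds in each of the following cases.
\begin{enumerate}[(a)]
\item $\sigma_S^2\ge\max\{6B^3/N^2,\;B+B^2/\Lambda\}$. In this case, for every $R\in[0,C]$,
\begin{equation}\label{eq:strong}
D(R)=\frac{\sigma_S^2\,x_R}{g_R^2}
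=\frac{\sigma_S^2\,N2^{2R}}{\big(\sigma_S+\sqrt{P+N-N2^{2R}}\,\big)^2}.
\end{equation}
\item $2^{-4R}g_R^2\le\min\{\Lambda,N/8\}$.
\item $\sigma_S^2\le\Lambda$ and $2^{2R}\le\Big(1+\frac{P}{N-\sigma_S^2}\Big)\Big(1-\frac{P\sigma_S^2}{(N-\sigma_S^2)^2}\Big)$. In this case,
\begin{equation}\label{eq:linear}
R+\frac12\log\frac{\sigma_S^2}{D(R)}=\frac12\log\Big(1+\frac{P}{N-\sigma_S^2}\Big).
\end{equation}
\item $R\in[R_0,C]$, where $R_0\le C$ depends on the channel parameters, and $R_0<C$ whenever $\sigma_S^2\Lambda\ne B^2$. In particular, for all parameters,
\begin{equation}\label{eq:atC}
\frac{\sigma_S^2}{D(C)}=1+\frac{P\sigma_S^2}{B^2}+\phi\Big(\frac{N\sigma_S}{B}\Big).
\end{equation}
\end{enumerate}
\end{theorem}

Case (a) gives the whole trade-off for a strong state. Case (b) gives it for a strong adversary, namely when $(\sigma_S+\sqrt P)^2\le\min\{\Lambda,N/8\}$. For fixed $P,\Lambda,\sigma^2$, cases (b) and (c) together give it for all sufficiently small $\sigma_S^2$. Indeed, a rate that violates (c) then has $p_R^2=O(\sigma_S^2)$, and so it satisfies (b).

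The optimal receivers differ between these cases. In (a), it is optimal to use the unbiased estimate $\sigma_S\vec Y/g_R$ and to ignore the decoded codeword. In (b) and (c), it is optimal to use the decoded codeword alone.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Write $\vSb=\vec S/\sigma_S$. Throughout, $\Sb$, $G$ and $G_0$ are standard Gaussian scalars, $X_0\sim\mathcal N(0,P_0)$, and these four variables are independent. The symbols $\vec G$ and $\vec G'$ denote standard Gaussian vectors in $\mathbb R^n$, each independent of everything else.

\subsection{Codebook Construction}
We use a binned codebook with minimum angle decoding, as in~\cite{bdp}, and attach a description of the state to each codeword. Fix a triple with $p^2+P_0<P$ and $2^{2R}\Delta<P_0$. Choose $\tau$ and $\tilde R$ such that
\[
\frac{P_U}{P_0}<\tau<2^{2\tilde R}<2^{-2R}\frac{P_U}{\Delta}.
\]
Define the scalars
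\[
U=X_0+cg\Sb,\qquad A=\sqrt{\tau-P_U/P_0}\;\Sb+G_0 .
\]
Then $\Var(\Sb|U,A)=1/\tau$, and hence $I(U,A;\Sb)<\tilde R$.

\noindent\emph{Encoding:}
\begin{itemize}
\item The shared randomness specifies $2^{nR}$ bins, each with $2^{n\tilde R}$ independent pairs $(\vec U_{m,k},\vec A_{m,k})$. The components of a pair are i.i.d.\ copies of $(U,A)$.
\item Given $m$ and $\vec S$, the encoder finds the first $k$ for which the Gram matrix of $(\vSb,\vec U_{m,k},\vec A_{m,k})$, divided by $n$, is entrywise within $\epsilon$ of the covariance matrix of $(\Sb,U,A)$. Call this pair $(\vec U,\vec A)$.
\item The encoder puts $\vec X_0=\vec U-cg\vSb$ and sends $\vec X=\vec X_0+p\vSb$. This meets the power constraint if $\epsilon$ is small. If no pair passes the test, it sends $\vec 0$.
\end{itemize}
\emph{Decoding:} The receiver selects the pair $(\hat{\vec U},\hat{\vec A})$ whose first vector makes the least angle with $\vec Y$, and outputs its bin index. Its state estimate is the projection of $\sigma_S(h_1\hat{\vec U}+h_2\hat{\vec A}+h_3\vec Y)$ onto the ball of radius $2\sigma_S\sqrt n$ about the origin. The constants $h=(h_1,h_2,h_3)$ are chosen below.

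\subsection{Some Important Lemmas}
Lemma~\ref{lem:cap} is quoted from~\cite[Lemma 2]{csiszar-narayan}. The other three lemmas are used in the converse and are proved in the appendix.

\begin{lemma}[\cite{csiszar-narayan}]\label{lem:cap}
If $\vec r\in\mathbb R^n$ is a unit vector and $\vec R$ is uniform on the unit sphere, then $\mathbb P(\langle\vec r,\vec R\rangle\ge\gamma)\le(1-\gamma^2)^{(n-1)/2}$ for $1/\sqrt{2\pi n}<\gamma<1$.
\end{lemma}

The next lemma bounds the information in one noisy signal by quantities that are all measured through another. The two signals may be arbitrarily dependent.

\begin{lemma}\label{lem:epi}
Let $\vec T,\vec T'$ be square integrable random vectors in $\mathbb R^n$ which, given a random element $W$, have finite moments of all orders. Put $\mathsf e(\vec V)=\frac1n\E\|\vec V-\E[\vec V|\vec T+\vec G,W]\|^2$. Then
\[
2^{\frac2nI(\vec T';\vec T'+\vec G|W)}\le 2^{\frac2nI(\vec T;\vec T+\vec G|W)}\,\big(1+\mathsf e(\vec T')-\mathsf e(\vec T)\big).
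\]
\end{lemma}

When $\vec T'$ is a multiple of $\vec T$, this is the tangent-line form of Costa's inequality~\cite{costa-epi}. We use the general case to reduce the converse to a problem in two dimensions. By a \emph{form} we mean a formal linear combination of $X_0$ and $\Sb$. The attack that subtracts $b\vSb$ and spends the remaining power on white noise corresponds to the form
\[
T_b=\frac{X_0+(g-b)\Sb}{\sqrt{N-b^2}},\qquad b^2\le\Lambda .
\]

\begin{lemma}\label{lem:reduce}
Let $(R,D)$ be achievable. Then there are $p\in\mathbb R$ and $P_0\ge0$ with $p^2+P_0\le P$, and a function $y$ on forms, with the following properties, where $g=\sigma_S+p$.
\begin{enumerate}[(i)]
\item $y(\ell)\ge1/\Var(\Sb|\ell+G)$ for every form $\ell$.
\item $\sigma_S^2/D\le y(T_b)\le2^{-2R}(1+\Var T_b)$ whenever $b^2\le\Lambda$.
\item For each form $\ell$, there is a homogeneous quadratic function $\mathsf e$ on forms such that, for all $\ell'$,
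\[
0\le\mathsf e(\ell')\le\Var(\ell'|\ell+G),\qquad y(\ell')\le y(\ell)\big(1+\mathsf e(\ell')-\mathsf e(\ell)\big).
\]
\end{enumerate}
\end{lemma}

For $a\in\mathbb R$, let $U=X_0+aP_0\Sb$ and $q_0=1+a^2P_0$. For a form $\ell=tU+w\Sb$, put $q(\ell)=q_0+w^2$. For $v>0$, define
\[
L_v=\frac{U}{\sqrt v}+a\sqrt v\,\Sb=\frac{X_0+a(P_0+v)\Sb}{\sqrt v}.
\]
These are the channels for which $U$ is Costa's auxiliary variable. The second expression gives
\begin{equation}\label{eq:Lv}
1/\Var(\Sb|L_v+G)=1+a^2(P_0+v)=q(L_v).
\end{equation}
The last lemma uses one such channel to transfer an upper bound on $y$ from one form to another.

\begin{lemma}\label{lem:three}
Let $y$ be as in Lemma~\ref{lem:reduce}, and let $\ell_1,\ell_2$ be forms. Let $V=\Sb-\kappa U$ satisfy $\Var(V|\ell_1+G)=1/q(\ell_1)$. Suppose that, as polynomials in $(U,\Sb)$,
\begin{equation}\label{eq:identity}
\ell_2^2-\ell_1^2=\lambda(\ell_1^2-L_v^2)+\theta V^2-\theta'U^2
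\end{equation}
for some $\lambda,\theta,\theta'\ge0$. If $y(\ell_1)\le u\,q(\ell_1)$, then
\[
y(\ell_2)\le u\,q(\ell_2)+\lambda(u-1)\,q(L_v).
\]
\end{lemma}

\subsection{Probability of Error and Distortion Analysis}
\emph{Achievability:} All estimates below are uniform in the message and in the jamming strategy.

Suppose first that a pair is drawn with $\vSb$ from the joint law of $(\Sb,U,A)$. With high probability, it passes the encoder's test and has information density at most $n(I(U,A;\Sb)+\epsilon)$. By a change of measure, an independent pair passes with probability at least $2^{-n(I(U,A;\Sb)+\epsilon)-1}$, for all $\vec S$ outside a set of vanishing probability. Hence encoding succeeds with high probability if $\epsilon$ is small. We condition on this event.

Let $\vec F$ be a fixed linear combination of $\vSb,\vec U,\vec A$, and let $F$ be the same combination of $\Sb,U,A$. Given $(\vec S,\vec J)$, the law of $\vec F$ is invariant under orthogonal maps that fix $\vec S$. Its component orthogonal to $\vec S$ therefore has an inner product with $\vec J$ of mean square $O(n)$. Put $b=-\langle\vec J,\vSb\rangle/(\sqrt n\|\vSb\|)$, so that $b^2\le\Lambda$. With high probability,
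\begin{equation}\label{eq:inner}
\tfrac1n\langle\vec F,\vec J+\vec Z\rangle=-b\,\E[F\Sb]+O(\epsilon),\qquad \tfrac1n\|\vec J+\vec Z\|^2\le N+\epsilon .
\end{equation}

As in lattice precoding~\cite{esz}, we have $\vec U-c\vec Y=(1-c)\vec X_0-c(\vec J+\vec Z)$. By~\eqref{eq:inner}, its squared norm is at most $n(\Delta+O(\epsilon))$. Since $\Delta<P_U$, the angle between $\vec U$ and $\vec Y$ is acute, with squared sine at most $\Delta/P_U+O(\epsilon)$.

Now condition on $\vec S,\vec J,\vec Z$, the chosen index and the chosen pair. Every other pair has either its original law, or that law conditioned on failing the test. Since $\E[A\Sb]>0$, failure has probability at least $1/2$ for small $\epsilon$ and large $n$. By Lemma~\ref{lem:cap}, a wrong pair is selected with probability at most
\[
2\cdot2^{n(R+\tilde R)}\big(\Delta/P_U+O(\epsilon)\big)^{(n-1)/2}+o(1),
\]
which vanishes for small $\epsilon$.

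For the distortion, take $F=\Sb-h_1U-h_2A-h_3(X_0+g\Sb)$. When decoding is correct, the estimation error before projection is $\sigma_S(\vec F-h_3(\vec J+\vec Z))$. By~\eqref{eq:inner}, its squared norm is at most $n\sigma_S^2(\psi(h,b)+O(\epsilon))$, where
\[
\psi(h,b)=\E F^2+h_3^2N+2h_3b\,\E[F\Sb].
\]
This is the mean squared error of $h_1U+h_2A+h_3Y_b$ as an estimate of $\Sb$, where $Y_b=X_0+(g-b)\Sb+\sqrt{N-b^2}\,G$. Hence
\[
\min_h\psi(h,b)=\Var(\Sb|U,A,Y_b)=\Big(\tau+\frac{((1-c)g-b)^2}{N-b^2}\Big)^{-1}.
\]
The function $\psi$ is convex in $h$ and affine in $b$, and $b$ ranges over a compact interval. By the minimax theorem, $\inf_h\max_b\psi(h,b)=1/(\tau+\phi((1-c)g))$. We choose $h$ nearly optimal, and then $\epsilon$ small. Because of the projection, events of vanishing probability contribute $o(1)$ to $D^n$.

Letting $\tau\uparrow2^{-2R}P_U/\Delta$ gives the bracket in~\eqref{eq:Dstar} for every triple that satisfies the strict inequalities. Any admissible triple is a limit of such triples if we allow rates increasing to $R$. (If $R=0$, first move $c$ slightly toward $P_0/(P_0+N)$, where $\Delta<P_0$.) Thus $D(R)\le D^*(R)$.

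We record three evaluations of~\eqref{eq:Dstar}.
\begin{itemize}
\item The identity $N(w-b)^2-(w^2-N)(N-b^2)=(N-wb)^2$ gives $\phi(w)\ge w^2/N-1$. Take $p=p_R$, $P_0=x_R-N$ and $c=P_0/x_R$, or a limit of such triples if $R=0$. This yields
\begin{equation}\label{eq:analog}
\sigma_S^2/D^*(R)\ge g_R^2/x_R .
\end{equation}
\item In case (c), take $p=P\sigma_S/(N-\sigma_S^2)$, $P_0=P-p^2$ and $c=P/(B-\sigma_S^2)$. Then $P_U=P$ and $\Delta=P(N-\sigma_S^2)/(B-\sigma_S^2)$. The hypothesis of (c) makes this triple admissible, so $D^*(R)$ is at most the distortion in~\eqref{eq:linear}.
\item At $R=C$, the only admissible triple is $(0,P,P/B)$. It gives the right side of~\eqref{eq:atC}.
\end{itemize}

\emph{Converse:} Apply Lemma~\ref{lem:reduce} with $D=D(R)$, and put $x=P_0+N$. Parts (i) and (ii) with $b=0$ give
\begin{equation}\label{eq:white}
\max\Big\{\frac{\sigma_S^2}{D},\;1+\frac{g^2}{x}\Big\}\le y(T_0)\le\frac{g^2+x}{x_R}.
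\end{equation}
In particular,
\begin{equation}\label{eq:range}
x_R\le x\le B-p^2,\qquad |p|\le p_R .
\end{equation}

\emph{1) Case (c).} Take $b=\sigma_S$ in (ii). Then $\Var T_b=(P_0+p^2)/(N-\sigma_S^2)\le P/(N-\sigma_S^2)$, which proves~\eqref{eq:linear}.

\emph{2) Case (a), and case (d) with $\sigma_S^2\Lambda\ge B^2$.} By~\eqref{eq:analog}, it suffices to show that $x_R\sigma_S^2/D\le g_R^2$.

Suppose that $x^2\le g^2\Lambda$. Put $a=g/x$ and $b=x/g$, so that $b^2\le\Lambda$, and put $N_2=N-b^2$. Since $g-aP_0=aN$ and $ab=1$, we have $T_0=L_N$ and $T_b=L_{N_2}$. Expanding the squares gives
\[
L_{N_2}^2-L_N^2=\lambda(L_N^2-L_{2N}^2)+\Big(\frac{2N}{N_2}-1\Big)\Sb^2,\qquad \lambda=\frac{2b^2}{N_2}.
\]
By~\eqref{eq:Lv} and~\eqref{eq:white}, Lemma~\ref{lem:three} applies with $V=\Sb$ and $u=x/x_R$. Here $q(L_{N_2})=g^2/x$ and $q(L_{2N})=1+g^2(x+N)/x^2$. Using $\sigma_S^2/D\le y(T_b)$, we obtain
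\begin{equation}\label{eq:Psi}
\frac{x_R\sigma_S^2}{D}\le g^2+(x-x_R)\Psi,\qquad \Psi=\frac{2\big(x^2+g^2(x+N)\big)}{g^2N-x^2}.
\end{equation}
By~\eqref{eq:range}, $x-x_R\le(p_R-p)(p_R+p)$ and $g_R^2-g^2\ge2\sigma_S(p_R-p)$. The desired bound therefore holds whenever
\begin{equation}\label{eq:suff}
x^2\le g^2\Lambda\qquad\text{and}\qquad(p_R+p)\Psi\le2\sigma_S .
\end{equation}

Consider case (a). If $g^2<\sigma_S^2-B$, then~\eqref{eq:white} already gives $x_R\sigma_S^2/D\le g^2+x<g_R^2$. Otherwise, $g^2\ge B^2/\Lambda$ and $g^2\ge5B^3/N^2$. The first inequality gives $x^2\le g^2\Lambda$. The second gives $x^2\le g^2N/5$, and hence $\Psi\le3(x+N)/N$. Put $s=p_R+p\ge0$. Then $x+N\le x+x_R\le2B-p^2-p_R^2\le2B-s^2/2$, so
\[
s\Psi\le\frac3N\,s\Big(2B-\frac{s^2}2\Big)\le\frac{8}{\sqrt3}\,\frac{B^{3/2}}N\le2\sqrt6\,\frac{B^{3/2}}N\le2\sigma_S .
\]
This proves (a).

Next, \eqref{eq:range} shows that $(p,x)\to(0,B)$ as $R\to C$, uniformly over codes. If $\sigma_S^2\Lambda>B^2$, then for $R$ near $C$ we have $x^2\le g^2\Lambda$ and $\Psi$ is bounded, so~\eqref{eq:suff} holds. If $\sigma_S^2\Lambda=B^2$, then~\eqref{eq:suff} holds at $R=C$.

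\emph{3) A bound for the remaining cases.} Assume that $g>0$ and $P_0>0$. As a function of $c$,
\[
\Delta=\frac{P_0N}{x}+x\Big(c-\frac{P_0}x\Big)^2 .
\]
Since $x\ge x_R$, there is a unique $c_R\ge P_0/x$ at which $2^{2R}\Delta=P_0$.

For $c\in(P_0/x,1)$, put $a=cg/P_0$, so that $U=X_0+cg\Sb$ and $q_0=P_U/P_0$. We use one attack $b_1$ against the message and another attack $b_2$ against the estimate. Let
\[
b_1=\frac{x-P_0/c}{g}>0,
\]
and assume that $b_1^2\le\Lambda$. Let $b_2$ attain the minimum in~\eqref{eq:phi} for $w=(1-c)g$. For $i=1,2$, write
\[
N_i=N-b_i^2,\quad d_i=(1-c)g-b_i,\quad \ell_i=T_{b_i}=\frac{U+d_i\Sb}{\sqrt{N_i}},\quad q_i=q(\ell_i),\quad \omega_i=1-\frac{d_i}{aN_i}.
\]
Note that $q_2=P_U/P_0+\phi((1-c)g)$. Substituting $c=P_0/(x-gb_1)$ gives $\omega_1=b_1(1+\Var\ell_1)/g>0$.

The variable $U-cY_{b_1}=(1-c)X_0+cb_1\Sb-c\sqrt{N_1}\,G$ has variance $\Delta$. Its covariance with $Y_{b_1}$ is $P_0-c(x-gb_1)=0$. Hence $\Var(U|Y_{b_1})=\Delta$, and the chain rule for $I(U,\Sb;Y_{b_1})$ gives $1+\Var\ell_1=(P_U/\Delta)(q_1/q_0)$. By (ii),
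\begin{equation}\label{eq:y1}
y(\ell_1)\le2^{-2R}\,\frac{P_0}{\Delta}\,q_1 .
\end{equation}

Given $\ell_1+G$, the inverse covariance matrix of $(U,\Sb)$ is the matrix of the polynomial $(U-aP_0\Sb)^2/P_0+\Sb^2+\ell_1^2$. Its $\Sb^2$ coefficient is $q_1$, and its $U\Sb$ coefficient is $-2a\omega_1$. Thus $V=\Sb-\kappa U$, with $\kappa=a\omega_1/q_1$, has conditional variance $1/q_1$. Take $v=2N_1$, and put
\[
q_3=q(L_v)=q_0+2a^2N_1,\qquad \mu=\frac{\omega_2}{\omega_1},\qquad \lambda=\frac{\mu q_1-q_2}{q_3},\qquad \theta=q_1(\mu-1-\lambda).
\]
The $U\Sb$ coefficients in~\eqref{eq:identity} agree because $\omega_2=\omega_1(1+\lambda+\theta/q_1)$. The $\Sb^2$ coefficients agree because $q_2+\lambda q_3=(1+\lambda)q_1+\theta$. The $U^2$ coefficients agree if we set
\[
\theta'=\frac{\lambda}{2N_1}+\theta\kappa^2-\frac1{N_2}+\frac1{N_1}.
\]
All three multipliers are non-negative if
\begin{equation}\label{eq:cert}
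\max\Big\{0,\;2\Big(\frac{N_1}{N_2}-1\Big)\Big\}\le\lambda\le\mu-1 .
\end{equation}
For $c>c_R$, inequality~\eqref{eq:y1} allows $u=1$ in Lemma~\ref{lem:three}, which then gives $\sigma_S^2/D\le y(\ell_2)\le q_2$. As $c\downarrow c_R$, the quantity $q_2$ tends to the bracket in~\eqref{eq:Dstar} at the admissible triple $(p,P_0,c_R)$. We conclude that $D\ge D^*(R)$, provided that $c<1$, $b_1^2\le\Lambda$ and~\eqref{eq:cert} hold for all $c$ slightly larger than $c_R$.

\emph{4) Case (d) with $\sigma_S^2\Lambda<B^2$.} Let $R\to C$ and $c-c_R\downarrow0$. Uniformly over codes, we have $g\to\sigma_S$, $P_0\to P$, $c\to P/B$, $a\to\sigma_S/B$ and $b_1\to0$. Hence $\omega_1\to0$ through positive values. Also, $b_2$ tends to a limit $b\in(0,\sqrt\Lambda]$, and
\[
aN_2\omega_2=aN_2-d_2\to b\Big(1-\frac{b\sigma_S}{B}\Big)>0 .
\]
So $\mu\to\infty$, while $\lambda/\mu$ tends to the limit of $(q_0+a^2N)/(q_0+2a^2N)$, which lies in $(0,1)$. Since $N_1/N_2\le N/\sigma^2$, condition~\eqref{eq:cert} holds for all $R\le C$ close enough to $C$ and all $c$ slightly larger than $c_R$. This completes (d).

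\emph{5) Case (b).} By~\eqref{eq:range} and the hypothesis,
\[
\frac{|g|N}{x}\le\sqrt\Lambda,\qquad \xi:=\frac{g^2N}{x^2}\le\frac18 .
\]
If $P_0=0$, then $g^2\le\Lambda$, and (ii) with $b=g$ gives $D\ge\sigma_S^2\ge D^*(R)$. If $P_0>0$ and $g=0$, then the bound $\sigma_S^2/D\le x/x_R$ from~\eqref{eq:white} is met by the admissible triple $(p,P_0,P_0/x)$. Properties (i)--(iii) and the bracket in~\eqref{eq:Dstar} are unchanged when the signs of $\Sb$, $g$ and $b$ are reversed. We may therefore assume that $g>0$ and $P_0>0$.

For $c\in[P_0/x,1]$, we have $(1-c)g\le gN/x\le\sqrt\Lambda$. Hence $b_2=(1-c)g$, $d_2=0$, $\omega_2=1$ and $q_2=q_0$. As $c$ increases, $b_1$ increases from $0$ and $b_2$ decreases to $0$. They meet at a unique $c^*\in(P_0/x,1)$.

Suppose that $c_R\ge c^*$. Then $(p,P_0,c^*)$ is admissible, and $q_1=q_0$ at $c=c^*$. So (ii) and~\eqref{eq:y1} give $\sigma_S^2/D\le2^{-2R}P_U/\Delta$, as required.

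Otherwise, let $c\in(c_R,c^*)$. Then $0<b_1<b_2\le\sqrt{\xi N}\le\sqrt\Lambda$ and $0<\omega_1<1$. The upper bound in~\eqref{eq:cert} rearranges to $q_1-q_0\le(1-\omega_1)(q_3-q_0)$. This holds because $q_1-q_0=a^2N_1(1-\omega_1)^2$ and $q_3-q_0=2a^2N_1$.

For the lower bound, note that $a=g/(x-gb_1)\le\sqrt{\xi/N}/(1-\xi)$, that $N_2\ge N(1-\xi)$, and that $\xi/(1-\xi)^2\le8/49$. Since $q_1\ge q_0\ge1$,
\[
\lambda\ge\frac{q_0(1-\omega_1)}{q_3}\ge\frac{1-\omega_1}{1+2a^2N_1}\ge\frac{49}{65}(1-\omega_1).
\]
On the other hand, $b_2-b_1=d_1=aN_1(1-\omega_1)$, so
\[
2\Big(\frac{N_1}{N_2}-1\Big)=\frac{2aN_1(1-\omega_1)(b_1+b_2)}{N_2}\le\frac{4\xi(1-\omega_1)}{(1-\xi)^2}\le\frac{32}{49}(1-\omega_1).
\]
As $32/49<49/65$, condition~\eqref{eq:cert} holds. This proves (b) and completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:discussion}
\emph{The value of the adversary's knowledge.} Let $D_0(R)$ be the least distortion when $\vec J$ must be independent of $\vec S$. Our analysis then applies with $b=0$ only. The triple used for~\eqref{eq:analog} gives $\sigma_S^2/D_0(R)\ge1+g_R^2/x_R$. The reverse inequality follows from~\eqref{eq:white}, because
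\[
g^2+x\le\sigma_S^2+2\sigma_Sp+B\le g_R^2+x_R .
\]
So $D_0$ is the trade-off of~\cite{sutivong} for noise variance $N$.

For all parameters and all rates, $D(R)>D_0(R)$. To see this, apply Lemma~\ref{lem:reduce} to $(R,D(R))$. If $p<p_R$, the last inequality above is strict. If $p=p_R$, then $g>0$, and $1+\Var T_b=(g^2+x-2gb)/(N-b^2)$ has a negative derivative at $b=0$. In case (a), the loss is the same at every rate:
\[
\frac1{D(R)}=\frac1{D_0(R)}-\frac1{\sigma_S^2}.
\]

\emph{Why the attacks must be treated jointly.} At $p=p_R$ and $x=x_R$, we have
\[
\frac{g^2+x-2gb}{N-b^2}-\frac{g^2}{N}=\frac{(N-gb)^2+N(x-N)}{N(N-b^2)}.
\]
This is positive for every $b$ when $R>0$. Hence Lemma~\ref{lem:reduce}(ii), which treats each attack separately, cannot give~\eqref{eq:strong} at any positive rate.

\emph{The hypotheses of case (a).} Conditions of both kinds are needed for~\eqref{eq:strong}. By~\eqref{eq:atC} and the identity preceding~\eqref{eq:analog}, the formula holds at $R=C$ if and only if $\sigma_S^2\ge B^2/\Lambda$.

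For the cubic term, let $P>N$, and choose $R$ so that $x_R=N+2(P-N)/3$. Take $c=1$, $P_0=x_R$ and $p=\sqrt{P-x_R}$. The bracket in~\eqref{eq:Dstar} is then $(x_R+g^2)/x_R$, and
\[
x_R+g^2-g_R^2=x_R-N-2\sigma_S(p_R-p)\ge x_R-N-\frac{N\sigma_S}{p}.
\]
This is positive, so that~\eqref{eq:strong} fails, whenever $\sigma_S^2<4(P-N)^3/(27N^2)$. The order $B^3/N^2$ in (a) is therefore the correct one when $P/N$ is large.

\section{Conclusion}\label{sec:conclusion}
A state-aware adversary does not reduce the capacity of the dirty paper AVC, but it strictly increases the distortion with which the receiver can estimate the state. We determined this distortion at capacity for all parameters, and at all rates for sufficiently strong states, sufficiently weak states and sufficiently strong adversaries. We have not determined whether $D(R)=D^*(R)$ outside cases (a)--(d) of Theorem~\ref{thm:main}.

\begin{thebibliography}{99}
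\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, pp. 439--441, 1983.
\bibitem{gp} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, pp. 19--31, 1980.
\bibitem{bdp} A.~J. Budkuley, B.~K. Dey, and V.~M. Prabhakaran, ``Dirty paper arbitrarily varying channel with a state-aware adversary,'' arXiv:1504.04351, 2015.
\bibitem{bdp2} A.~J. Budkuley, B.~K. Dey, and V.~M. Prabhakaran, ``Communication in the presence of a state-aware adversary,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017; arXiv:1509.08299.
\bibitem{sutivong} A.~Sutivong, M.~Chiang, T.~M. Cover, and Y.-H. Kim, ``Channel capacity and state estimation for state-dependent Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp. 1486--1495, 2005.
\bibitem{bandemer} B.~Bandemer, C.~Tian, and S.~Shamai, ``Gaussian state amplification with noisy state observations,'' arXiv:1302.2178, 2013.
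\bibitem{basar} T.~Ba\c{s}ar, ``The Gaussian test channel with an intelligent jammer,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, pp. 152--157, 1983.
\bibitem{basar-wu} T.~Ba\c{s}ar and Y.-W. Wu, ``A complete characterization of minimax and maximin encoder-decoder policies for communication channels with incomplete statistical description,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, pp. 482--489, 1985.
\bibitem{akyol} E.~Akyol, K.~Rose, and T.~Ba\c{s}ar, ``On optimal jamming over an additive noise channel,'' arXiv:1303.3049, 2013.
\bibitem{sarwate} A.~D. Sarwate and M.~Gastpar, ``Relaxing the Gaussian AVC,'' arXiv:1209.2755, 2012.
\bibitem{chen-boche} Y.~Chen and H.~Boche, ``Robust joint message and state communication under arbitrarily varying jamming,'' arXiv:2501.10896, 2025.
\bibitem{costa-epi} M.~H.~M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, pp. 751--760, 1985.
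\bibitem{payaro} M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, pp. 3613--3628, 2009.
\bibitem{csiszar-narayan} I.~Csisz\'ar and P.~Narayan, ``Capacity of the Gaussian arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, pp. 18--26, 1991.
\bibitem{esz} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp. 3820--3833, 2005.
\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, pp. 1261--1282, 2005.
\end{thebibliography}

\appendix
\subsection{Proof of Lemma~\ref{lem:epi}}
\begin{proof}
In this proof, information is measured in nats. We use the following identities from~\cite{gsv,payaro}. Let a random vector with finite moments of all orders be observed in independent standard Gaussian noise, with its $i$th coordinate scaled by $\sqrt{s_i}$. Let $I(s)$ be the mutual information, and let $\Sigma$ be the random conditional covariance matrix of the vector given the observation. Then $I(s)$ and $\E\Sigma$ are continuous for $s_i\ge0$, and when all $s_i>0$,
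\[
\frac{\partial I}{\partial s_i}=\frac12\E[\Sigma_{ii}],\qquad \frac{\partial^2I}{\partial s_i\partial s_j}=-\frac12\E[\Sigma_{ij}^2].
\]

First let $W$ be constant. For $t\in[0,1]$, define
\[
f(t)=I\big(\vec T,\vec T';\ \sqrt{1-t}\,\vec T+\vec G,\ \sqrt t\,\vec T'+\vec G'\big).
\]
Let $H=\operatorname{diag}(-I_n,I_n)$ and $K=\Sigma^{1/2}H\Sigma^{1/2}$, where $\Sigma$ is the conditional covariance matrix of $(\vec T,\vec T')$. For $0<t<1$, the identities give
\[
f'(t)=\tfrac12\E\tr K,\qquad f''(t)=-\tfrac12\E\tr(K^2).
\]
The matrix $K$ has size $2n$, but it is the difference of two positive semidefinite matrices of rank at most $n$. It therefore has at most $n$ positive and at most $n$ negative eigenvalues. Applying the Cauchy--Schwarz inequality to the eigenvalues that have the sign of $\tr K$, we get $(\tr K)^2\le n\tr(K^2)$.

By Jensen's inequality, $f''\le-\frac2n(f')^2$. Hence $\exp(2f/n)$ is concave on $[0,1]$, and lies below its tangent at $0$. Since $\frac2nf'(0+)=\mathsf e(\vec T')-\mathsf e(\vec T)$,
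\[
\tfrac2n\big(f(1)-f(0)\big)\le\ln\big(1+\mathsf e(\vec T')-\mathsf e(\vec T)\big).
\]
For general $W$, apply this inequality conditionally on $W$, take the average, and use the concavity of the logarithm.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:reduce}}
\begin{proof}
Take a sequence of codes that achieves $(R,D)$. Let $M$ be a uniform message, and put $W=(M,\Omega)$, which is independent of $\vec S$. Pass to a subsequence along which $\frac1n\E\langle\vec X,\vSb\rangle\to p$ and $\frac1n\E\|\vec X_0\|^2\to P_0$, where $\vec X_0=\vec X-p\vSb$. Then $p^2+P_0\le P$, and the normalized second moments of $(\vec X_0,\vSb)$ converge to those of $(X_0,\Sb)$.

For a form $\ell$, let $\boldsymbol\ell$ be the same combination of $\vec X_0$ and $\vSb$. Put
\[
|\ell|_n^2=\tfrac1n\E\|\boldsymbol\ell\|^2,\qquad y_n(\ell)=2^{\frac2nI(\boldsymbol\ell;\boldsymbol\ell+\vec G|W)} .
\]
Then $1\le y_n(\ell)\le1+|\ell|_n^2$. Since $\vec X$ is bounded and $\vec S$ is Gaussian given $W$, Lemma~\ref{lem:epi} applies. It gives
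\begin{equation}\label{eq:finite}
y_n(\ell')\le y_n(\ell)\big(1+\mathsf e_n(\ell')-\mathsf e_n(\ell)\big),
\end{equation}
where $\mathsf e_n(\ell')$ is the normalized minimum mean squared error of $\boldsymbol\ell'$ given $(\boldsymbol\ell+\vec G,W)$.

The function $\sqrt{\mathsf e_n}$ is a seminorm bounded by $|\cdot|_n$. Thus $y_n(\ell')/y_n(\ell)\le1+|\ell'-\ell|_n(|\ell|_n+|\ell'|_n)$, and the functions $y_n$ are equicontinuous on bounded sets. Along a further subsequence, they converge to a continuous function $y$.

For (iii), fix $\ell$, and take a subsequential limit $\mathsf e$ of the quadratic functions $\mathsf e_n$ in~\eqref{eq:finite}. Each $\mathsf e_n(\ell')$ is at most the error of the best scalar multiple of $\boldsymbol\ell+\vec G$, and this error tends to $\Var(\ell'|\ell+G)$.

Next, suppose that $\vSb$ can be estimated from $(\boldsymbol\ell+\vec G,W)$ with normalized mean squared error $\delta$. Data processing and the Gaussian rate-distortion bound give
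\begin{equation}\label{eq:rd}
I(\boldsymbol\ell;\boldsymbol\ell+\vec G|W)\ge I(\vSb;\boldsymbol\ell+\vec G|W)=I(\vSb;\boldsymbol\ell+\vec G,W)\ge\frac n2\log\frac1\delta .
\end{equation}
Using a linear estimate proves (i).

For (ii), let $\beta^2+\nu<\Lambda$ with $\nu\ge0$, and consider $\vec J=-\beta\vSb+\sqrt\nu\,\vec G'$. The channel output is then $\sqrt{\nu+\sigma^2}\,(\boldsymbol\ell+\vec G)$, where
\[
\ell=\frac{X_0+(g-\beta)\Sb}{\sqrt{\nu+\sigma^2}} .
\]
This $\vec J$ violates the power constraint with probability $o(1)$. Replacing it by $\vec 0$ on that event gives a legitimate strategy. Hence, under the unmodified $\vec J$, the error probability still vanishes. Likewise, the projection of $\hat{\vec S}$ onto the ball of radius $2\sigma_S\sqrt n$ has distortion at most $D+o(1)$. By~\eqref{eq:rd}, $y(\ell)\ge\sigma_S^2/D$. By Fano's inequality,
\[
nR-o(n)\le I(W;\boldsymbol\ell+\vec G)=I(\boldsymbol\ell;\boldsymbol\ell+\vec G)-I(\boldsymbol\ell;\boldsymbol\ell+\vec G|W)\le\frac n2\log\frac{1+|\ell|_n^2}{y_n(\ell)} .
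\]
Thus $y(\ell)\le2^{-2R}(1+\Var\ell)$. Letting $(\beta,\nu)\to(b,\Lambda-b^2)$ and using the continuity of $y$ proves (ii).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:three}}
\begin{proof}
Write $q_1=q(\ell_1)$, $q_2=q(\ell_2)$, $q_3=q(L_v)$ and $y_1=y(\ell_1)$. Take $\mathsf e$ from Lemma~\ref{lem:reduce}(iii) with $\ell=\ell_1$. Since $\mathsf e(\ell)$ is linear in the coefficients of $\ell^2$, identity~\eqref{eq:identity} gives
\[
\mathsf e(\ell_2)-\mathsf e(\ell_1)=\lambda\big(\mathsf e(\ell_1)-\mathsf e(L_v)\big)+\theta\,\mathsf e(V)-\theta'\,\mathsf e(U).
\]
We have $\mathsf e(U)\ge0$ and $\mathsf e(V)\le1/q_1$. By (iii), (i) and~\eqref{eq:Lv},
\[
y_1\big(\mathsf e(\ell_1)-\mathsf e(L_v)\big)\le y_1-y(L_v)\le y_1-q_3 .
\]
Applying (iii) once more, now with $\ell'=\ell_2$, we obtain
\[
y(\ell_2)\le y_1+\lambda(y_1-q_3)+\frac{\theta y_1}{q_1}\le u\big((1+\lambda)q_1+\theta\big)-\lambda q_3 .
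\]
Finally, the $\Sb^2$ coefficients in~\eqref{eq:identity} give $(1+\lambda)q_1+\theta=q_2+\lambda q_3$, and the lemma follows.
\end{proof}

\end{document}
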